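# On Sharp Convergence Conditions and Rates for the Simplified P-Algorithm Based on the Integrated Wiener Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplified (derivative-free) P-algorithm of Calvin and Žilinskas minimizes a function on the unit interval using positive thresholds $\epsilon_n\to0$. It is known to converge for every continuous function if $n^{3/2}\epsilon_n\to\infty$. For nonincreasing thresholds we show that it has this property if and only if $n^{3/2}\epsilon_n$ is unbounded. For deterministic thresholds, monotone or not, we show that it converges for almost every path of the integrated Wiener process if and only if $\sum\sqrt{\epsilon_n}=\infty$. We then find almost sure rates for paths with an interior minimum. If the thresholds are nonincreasing, $\sum\sqrt{\epsilon_n}=\infty$ and $\inf\epsilon_{2n}/\epsilon_n>0$, the error is $\epsilon_nn^{-3/2}$ up to logarithmic factors. With thresholds computed from the observations, the algorithm converges for every continuous function, and its error under the model is eventually at most $\exp(-cn/(\log n)^{1/3})$. Apart from the value of $c$, no algorithm does better, even if it observes derivatives.

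**Key words:** Global optimization, Statistical models, Integrated Wiener process, Convergence rate

## 1. Introduction

The P-algorithm (Kushner, 1964; Žilinskas, 1985) treats the objective function as a path of a random process. It places each observation where the function is most likely to fall below the current record by an amount $\epsilon_n$. Small thresholds concentrate the search near the record, and very small ones make it too local (Jones, 2001). A basic question is how fast the thresholds may decrease.

Calvin and Žilinskas (2001) built a P-algorithm on the once-integrated Wiener process and analyzed a simplified version that needs no derivatives. For a constant threshold they obtained an error of order $n^{-3/2}$ along a sequence of stopping times. Their main result, Theorem 5.1, states that the simplified algorithm converges for every continuous function if $\epsilon_n\to0$ and $n^{3/2}\epsilon_n\to\infty$. They did not address the necessity of this condition, and they studied the rate for decreasing thresholds only numerically.

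Faster rates have since been established in other settings. For the Wiener process, Calvin et al. (2017) obtained a mean error of arbitrarily high polynomial order, and Grill et al. (2018) reached accuracy $\delta$ with probability $1-\delta$ using $O(\log^2(1/\delta))$ observations on average. Exponential or nearly exponential rates are known for functions with quadratic or other power-law growth at the minimizer (Munos, 2011; Calvin et al., 2012; de Freitas et al., 2012). Calvin (2007, 2011) proved lower bounds for the mean error under the Wiener and integrated Wiener measures. To our knowledge, neither the exact convergence conditions for the simplified algorithm nor the best almost sure rate for its model has been determined.

We show that there are two different critical speeds. For $\epsilon_n=n^{-\beta}$ with $\beta>0$, the algorithm converges for all continuous functions exactly when $\beta<3/2$. It converges almost surely under the model exactly when $\beta\le2$, and the error for paths with an interior minimum is then $n^{-3/2-\beta+o(1)}$. No deterministic nonincreasing sequence gives a better almost sure exponent than $7/2$.

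This barrier disappears if $\epsilon_n$ is computed from the observations. The error then decreases like $\exp(-cn/(\log n)^{1/3})$. For paths with an interior minimum we prove a lower bound of the same form for every method that uses function values and first derivatives. All our rates are almost sure rates; we make no claim about the mean error.

Section 2 recalls the algorithm. Sections 3 and 4 give the convergence conditions for continuous functions and for the model. Section 5 treats the rate for nonincreasing thresholds, and Section 6 treats adaptive thresholds and the lower bound. Three properties of the sample paths are proved in the Appendix.

## 2. The P-Algorithm

Let $f$ be continuous on $[0,1]$, with minimum $M$, and put $R=\max f-M$. The first observations are made at $t_0=0$ and $t_1=1$. At step $n\ge1$ the points $t_0,\dots,t_n$ divide $[0,1]$ into $n$ subintervals. The record and the error are
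$$M_n=\min_{i\le n}f(t_i),\qquad \Delta_n=M_n-M.$$
For a subinterval $[l,r]$ of length $T$, let $u_l=(f(l)-M_n+\epsilon_n)^{1/2}$ and define $u_r$ likewise. Its *criterion value* is
$$\gamma=\frac{T}{(u_lu_r)^{1/3}(u_l+u_r)^{2/3}}.\tag{2.1}$$
Let $\gamma^n$ be the largest criterion value. The simplified algorithm of Calvin and Žilinskas (2001, Section 3) splits a subinterval attaining $\gamma^n$, say the leftmost, at
$$t_{n+1}=l+T\,\frac{u_l}{u_l+u_r}.\tag{2.2}$$
We say that it *converges* for $f$ if $\Delta_n\to0$. This holds whenever the observation points are dense.

Write $a=\min(u_l,u_r)$ and $b=\max(u_l,u_r)$. Then
$$\frac{T}{2a^{1/3}b}\le\gamma\le\frac{T}{a^{1/3}b}.\tag{2.3}$$
Let $T_n,a_n,b_n$ refer to the interval split at step $n$, and let $S_n$ be the shorter of its two parts (either one if they are equal). The length $|S_n|$ is the distance from $t_{n+1}$ to the nearest earlier point, and
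$$|S_n|\ge\frac{T_na_n}{2b_n}\ge\tfrac12\gamma^na_n^{4/3}\ge\tfrac12\gamma^n\epsilon_n^{2/3}.\tag{2.4}$$
If some subinterval at step $n$ has length at least $T_*$, then
$$\gamma^n\ge\frac{T_*}{2(R+\epsilon_n)^{2/3}}.\tag{2.5}$$
We can always take $T_*=1/n$. If the observation points are not dense, we can take $T_*>0$ independent of $n$.

The statistical model is $f=Y$, where $Y(t)=\int_0^tX(s)\,ds$ and $X$ is a standard Wiener process. The pair $(X,Y)$ is Markov, so given its values outside finitely many disjoint open intervals, the pieces inside are independent. Suppose one of these intervals has length $T$ and endpoint values $(x_1,y_1)$ and $(x_2,y_2)$. At its midpoint, $X$ and $Y$ are conditionally independent and normal, with
$$\operatorname{Var}X=\frac T{16},\qquad \operatorname{Var}Y=\frac{T^3}{192},\qquad EY=\frac{y_1+y_2}2+\frac{T(x_1-x_2)}8;\tag{2.6}$$
see the Appendix of Calvin and Žilinskas (2001). We also use the standard fact that the conditional law given sequentially chosen observations is the same as if their locations had been fixed in advance (Traub et al., 1988).

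Until Section 6, $\{\epsilon_n\}$ is a deterministic sequence of positive numbers tending to zero. The letters $c,C$ denote positive constants that may change from line to line. In pathwise arguments they may depend on the objective function and on the sequence.

## 3. Continuous Objective Functions

By (2.4), a step with a large threshold puts its observation far from all earlier ones, unless $\gamma^n$ is small. Counting such steps gives a sufficient condition. A function that is constant on an interval shows that the condition is sharp for monotone sequences.

THEOREM 3.1. *The algorithm converges for every continuous function if*
$$\sup_{r>0}\ r^{2/3}\,\#\{n:\epsilon_n\ge r\}=\infty.\tag{3.7}$$
*It fails to converge for some $C^\infty$ function if $\sup_nn^{3/2}\epsilon_n<\infty$. In particular, for nonincreasing $\{\epsilon_n\}$, it converges for every continuous function if and only if $n^{3/2}\epsilon_n$ is unbounded.*

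*Proof.* If the observation points are not dense, (2.5) gives $\gamma^n\ge c$ for all $n$. By (2.4), the points $t_{n+1}$ with $\epsilon_n\ge r$ are then at least $cr^{2/3}/2$ apart. There are at most $1+2/(cr^{2/3})$ of them, and none if $r>\max\epsilon_n$. This contradicts (3.7).

Now let $n^{3/2}\epsilon_n$ be bounded. Run the algorithm on a $C^\infty$ function that vanishes on $[1/2,1]$ and is positive elsewhere, and suppose that the observation points are dense. For large $n$ some subinterval inside $[1/2,1]$ has length at least $1/(4n)$, so
$$\gamma^n\ge(8n\epsilon_n^{2/3})^{-1}\ge c.$$
The subintervals meeting $[0,1/4]$ have lengths tending to zero and endpoint values eventually bounded away from zero. Their criterion values therefore tend to zero uniformly, and $[0,1/4]$ receives only finitely many observations. This contradicts density.

Hence some open interval is never visited. Subtract a smooth bump supported there, large enough to make the minimum negative. The run is unchanged, so $M_n=0>M$ for all $n$.

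Finally, if $\{\epsilon_n\}$ is nonincreasing, the expression in (3.7) at $r=\epsilon_n$ is at least $n\epsilon_n^{2/3}$. This gives the last assertion. ∎

Condition (3.7) holds for every sequence with $n^{3/2}\epsilon_n\to\infty$, monotone or not: take $r=\min_{n\le k\le2n}\epsilon_k$. Thus Theorem 3.1 contains the theorem of Calvin and Žilinskas.

## 4. Almost Sure Convergence

The paths of $Y$ have no flat pieces, and a different obstacle appears. When the record lies on a slope, (2.2) moves it downhill in steps of order $\sqrt{\epsilon_n}$. If these steps are summable, the algorithm can stall. We show that nothing else prevents convergence under the model.

For $f\in C^1([0,1])$, let $V$ be the compact set of values that $f$ takes at $0$, at $1$ and at the zeros of $f'$. Put $d(t)=\operatorname{dist}(f(t),V)$.

LEMMA 4.1. *Suppose that $f'$ is Hölder continuous with exponent $2/5$ and that*
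$$\int_0^1|f'(t)|^{-3/4}\,dt<\infty,\qquad\int_0^1\frac{|f'(t)|}{\sqrt{d(t)}}\,dt<\infty.\tag{4.8}$$
*Let $\mathcal N=\{n:\gamma^n\ge\epsilon_n^{1/100}\}$. Then $\sum_{n\in\mathcal N}\sqrt{\epsilon_n}<\infty$.*

*Proof.* Let $H\ge1$ be a Hölder constant for $f'$, and put $\theta_n=\sqrt{\epsilon_n}/a_n\le1$. The first inequality in (2.4) gives
$$\sum_{n\in\mathcal N}\sqrt{\epsilon_n}\le2\int_0^1\sum_{n\in\mathcal N:\ t\in S_n}\frac{\theta_nb_n}{T_n}\,dt.\tag{4.9}$$
Fix a point $t$ that is never observed and satisfies $x=|f'(t)|>0$ and $d(t)>0$. By (4.8), almost every $t$ qualifies. If $t\in S_n\cap S_m$ with $n<m$, the interval split at step $m$ lies in $S_n$, so $T_m\le T_n/2$. Hence, for $p,\tau>0$,
$$\sum_{n:\ t\in S_n}T_n\le2,\qquad\sum_{n:\ t\in S_n,\ T_n\ge\tau}T_n^{-p}\le C_p\tau^{-p}.\tag{4.10}$$
We divide the terms of the inner sum in (4.9) into three classes, dropping the subscript $n$ from $T,a,b,\theta,\epsilon$.

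The first class consists of the terms with $\theta\le T^2$. Since $b$ is bounded, their sum is at most $C$.

For every other term, (2.3) and the definition of $\mathcal N$ give
$$T\ge\gamma^na^{4/3}\ge(\theta a)^{1/50}a^{4/3}\ge T^{1/25}a^{203/150}.$$
Thus $a^2\le T^{288/203}\le T^{7/5}$. Also $b^2-a^2=T|f'(\xi)|$ for some $\xi$ in the split interval. Therefore
$$\epsilon\le a^2\le T^{7/5},\qquad|b^2-xT|\le2HT^{7/5}.\tag{4.11}$$

The second class consists of the remaining terms with $x\le14HT^{2/5}$. For these, $b/T\le CT^{-3/10}$ and $T\ge cx^{5/2}$. By (4.10), their sum is at most $Cx^{-3/4}$.

In the third class $x>14HT^{2/5}$, so $12HT^{7/5}\le b^2\le2xT$. We claim that
$$\operatorname{dist}(M_n,V)\le2HT^{7/5}.$$
This is clear if the record is attained at $0$ or $1$. Otherwise let $U$ be the union of the two subintervals adjacent to a record point, and let $T'$ be the larger of their lengths. The minimum of $f$ over $U$ is attained at an interior point, where $f'$ vanishes. Hence $|f'|\le2H(T')^{2/5}$ and $|f-M_n|\le2H(T')^{7/5}$ on $U$, and it suffices to show $T'\le T$.

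If $T'>T$, the subinterval of length $T'$ has $a'=\sqrt\epsilon\le a$ and $(b')^2\le3H(T')^{7/5}$. By (2.3), its criterion value is at least
$$\frac{(T')^{3/10}}{a^{1/3}\sqrt{12H}}>\frac{T^{3/10}}{a^{1/3}\sqrt{12H}}\ge\frac T{a^{1/3}b}\ge\gamma^n.$$
This is impossible, which proves the claim.

Comparison with the lower endpoint value of the split interval gives $|f(t)-M_n|\le a^2+xT+HT^{7/5}$. With the claim, this yields
$$d(t)\le xT+4HT^{7/5}\le2xT.$$
So in the third class $T\ge d(t)/(2x)$ and $b/T\le\sqrt{2x/T}$. By (4.10), these terms sum to at most $Cx/\sqrt{d(t)}$.

The integrand in (4.9) is therefore at most $C(1+|f'|^{-3/4}+|f'|/\sqrt d)$, which is integrable. ∎

LEMMA 4.2. *With probability one, $Y$ satisfies the hypotheses of Lemma 4.1.*

*Proof.* The Hölder property of $X$ is classical, and $E|X(t)|^{-3/4}=Ct^{-3/8}$ is integrable. For the second condition in (4.8) we use the elementary bound
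$$E|Z|^{-p}\le C_p(|\mu|+\sigma)^{-p},\qquad Z\sim N(\mu,\sigma^2),\quad0<p<1.\tag{4.12}$$
Since $X(0)=0$, we have $d=\min(d_0,d_1)$, where $d_0(t)$ is the distance from $Y(t)$ to $\{Y(\zeta):X(\zeta)=0\}$ and $d_1(t)=|Y(1)-Y(t)|$. Conditioning on the path up to time $t$ and using (4.12), we get
$$E\big[|X(t)|\,d_1(t)^{-1/2}\big]\le C(1-t)^{-3/4},$$
which is integrable.

To treat $d_0$, put $p=17/18$ and
$$F(t)=\int_0^1|X(s)|^{-p}\,|Y(s)-Y(t)|^{-p}\,ds.$$
Let $H\ge1$ be a Hölder constant for $X$, and let $\zeta$ be a zero of $X$ at which the distance $d_0(t)$ is attained. Suppose $0<\ell\le1$ and $d_0(t)\le\ell^{7/5}$. For $|s-\zeta|\le\ell$ we have $|X(s)|\le H\ell^{2/5}$ and $|Y(s)-Y(t)|\le2H\ell^{7/5}$. Hence $F(t)\ge c\ell^{1-9p/5}=c\ell^{-7/10}$. It follows that $d_0^{-1/2}\le1+CF$, with $C$ depending only on $H$. It remains to show that $E\int_0^1|X(t)|F(t)\,dt<\infty$.

Put $r=|s-t|$, $Z=|X(s)+X(t)|$ and $W=|X(s)-X(t)|/\sqrt r$. Given $X(s)$ and $X(t)$, the difference $Y(s)-Y(t)$ is normal, with mean of absolute value $rZ/2$ and variance $r^3/12$. Moreover $|X(t)|\le(Z+\sqrt r)(1+W)$. By (4.12),
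$$E\frac{|X(t)|}{|X(s)|^p|Y(s)-Y(t)|^p}\le Cr^{-p}E\big[|X(s)|^{-p}(Z+1)^{1-p}(1+W)\big]\le Cr^{-p}s^{-p/2}.$$
The last step is Hölder's inequality with an exponent in $(1,1/p)$ on the first factor; each moment of $Z$ and $W$ is bounded uniformly in $s,t$. The resulting bound is integrable over the unit square. ∎

THEOREM 4.3. *Let $\{\epsilon_n\}$ be any deterministic sequence of positive numbers tending to zero. The following are equivalent:*

(i) $\sum_n\sqrt{\epsilon_n}=\infty$;

(ii) *the algorithm converges for almost every path of $Y$;*

(iii) *the algorithm converges for every $f\in C^2([0,1])$ such that $f''\ne0$ at all zeros of $f'$.*

*Proof.* A function as in (iii) satisfies the hypotheses of Lemma 4.1. Indeed, $f'$ has finitely many zeros, all simple, which gives the first condition in (4.8). The set $V$ is finite, and the substitution $y=f(t)$ on each interval of monotonicity gives the second.

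Assume (i). For these functions, and for almost every path of $Y$, Lemma 4.1 shows that
$$\gamma^n<\epsilon_n^{1/100}\quad\text{for infinitely many }n.\tag{4.13}$$
By (2.5) the observation points are dense. This proves (ii) and (iii).

Assume now that $\Sigma=\sum\sqrt{\epsilon_n}<\infty$. Let $f\in C^1([0,1])$ satisfy
$$f'>0\ \text{ on }[3/4,1],\qquad f(0)-f(1)>64\Sigma^2.$$
Put $v_n=\min(t_1,\dots,t_n)$. We show by induction that
$$v_n\ge1-\frac1{8\Sigma}\sum_{k<n}\sqrt{\epsilon_k}.$$
This is true for $n=1$. If it holds for $n$, then $v_n\ge7/8$ and $M_n=f(v_n)$. The point $v_n$ changes only if $[0,v_n]$ is split. In that case $u_r=\sqrt{\epsilon_n}$ and $u_l>8\Sigma$, so (2.2) gives $v_n-v_{n+1}\le\sqrt{\epsilon_n}/(8\Sigma)$, as required.

Consequently $\Delta_n\ge f(7/8)-f(3/4)>0$ for all $n$. The two conditions on $f$ hold for $A(t-2/3)^2$ with $A$ large, so (iii) fails. For $f=Y$ they define a nonempty open set of paths $X$ in the uniform norm. Such a set has positive Wiener measure, so (ii) fails. ∎

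## 5. Convergence Rate

We now take $f=Y$. Since $P(Y(t)<0)=1/2$ for all $t>0$, Blumenthal's zero-one law gives $M<Y(0)$ almost surely. Let $\mathcal E=\{M<Y(1)\}$. Up to a null set, this is the event that the minimum is attained only in the interior. It contains $\{X(1)>0\}$, and outside it $\Delta_n=0$ from the start.

For $\delta>0$ define
$$g_\delta(t)=(Y(t)-M+\delta)^{2/3},\qquad I(\delta)=\int_0^1\frac{dt}{g_\delta(t)},$$
and for small $\delta$ put $\Lambda(\delta)=9(\log\log(1/\delta))^{1/3}$. For an interval $Q$ let $\omega(Q)=|Q|^{-1/2}(\max_QX-\min_QX)$. The next lemma is proved in the Appendix.

LEMMA 5.1. *There are absolute constants $C_0$ and $C_1$ such that, almost surely on $\mathcal E$, the following hold for all sufficiently small $\delta$ and all sufficiently large $J$:*

(a) $I(\delta)\le C_0\log(1/\delta)$;

(b) *$g_\delta$ is Lipschitz with constant $\Lambda(\delta)$;*

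(c) *every chain $Q_0\supset\dots\supset Q_J$ of closed dyadic subintervals of $[0,1]$ with $|Q_j|=2^{-j}$ satisfies $\sum_{j<J}\omega(Q_j)\le C_1J$.*

Since $g_\delta'=\frac23X\,(Y-M+\delta)^{-1/3}$, a Lipschitz constant for $g_\delta$ also serves for $g_{\delta'}$ when $\delta'\ge\delta$. Part (b) also implies that
$$|X(t)|\le2\Lambda(\delta)\delta^{1/3}\quad\text{whenever }Y(t)\le M+\delta.\tag{5.14}$$

Once $\gamma^n$ is small compared with the reciprocal of the Lipschitz constant, the algorithm nearly bisects the interval it chooses. The next two lemmas describe this regime. They hold path by path, however the thresholds are chosen.

LEMMA 5.2. *Suppose that $g_\delta$ is $\Lambda$-Lipschitz and $\rho=\Lambda\gamma^n\le1/100$. Then*
$$\Delta_n\le\max\{\delta,\ 9\rho^{3/2}\epsilon_n\}.\tag{5.15}$$
*If also $\delta\le\epsilon_n/100$, then*
$$|S_n|\ge\tfrac13\gamma^ng_{\epsilon_n}(t_{n+1}).\tag{5.16}$$
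*If in addition $\epsilon_{n+1}\le\epsilon_n$, then*
$$\gamma^{n+1}\le(\epsilon_n/\epsilon_{n+1})^{2/3}\gamma^n.\tag{5.17}$$

*Proof.* By (2.3), every subinterval satisfies $\Lambda T\le2\rho b^{4/3}$. Take one containing a global minimizer, and let $M+h$ be its larger endpoint value. Then $\Delta_n\le h$ and $b^2\le h+\epsilon_n$. If $h>\delta$, then
$$\tfrac12h^{2/3}\le(h+\delta)^{2/3}-\delta^{2/3}\le\Lambda T\le2\rho(h+\epsilon_n)^{2/3}.$$
Thus $h\le8\rho^{3/2}(h+\epsilon_n)$, which gives (5.15).

If $\delta\le\epsilon_n/100$, it follows that $\Delta_n\le\epsilon_n/100$. The function
$$G=(Y-M_n+\epsilon_n)^{2/3}=g_{\epsilon_n-\Delta_n}$$
is then $\Lambda$-Lipschitz and at least $0.99\,g_{\epsilon_n}$. On the split interval it lies between $0.98\,b_n^{4/3}$ and $1.02\,b_n^{4/3}$. Hence $a_n^{4/3}\ge0.9\,g_{\epsilon_n}(t_{n+1})$, and (2.4) gives (5.16).

We also have $a_n\ge0.98\,b_n$, so both new subintervals have length at most $0.51\,T_n$. Their criterion values, computed with $M_n$ and $\epsilon_n$, are at most
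$$2^{-2/3}\frac{0.51\,T_n}{0.98\,b_n^{4/3}}\le2^{-2/3}\frac{T_n}{b_n^{4/3}}\le\gamma^n.$$
Finally, for every $i\le n+1$,
$$Y(t_i)-M_{n+1}+\epsilon_{n+1}\ge\frac{\epsilon_{n+1}}{\epsilon_n}\,(Y(t_i)-M_n+\epsilon_n).$$
Updating the record and the threshold therefore multiplies each criterion value by at most $(\epsilon_n/\epsilon_{n+1})^{2/3}$. ∎

We count observations by an integral, as is done in Section 4 of Calvin and Žilinskas (2001) and, for Lipschitz optimization, in Hansen et al. (1991).

LEMMA 5.3. *Suppose that $g_\epsilon$ is $\Lambda$-Lipschitz and $0<\Lambda\gamma\le1/100$. If $|S_k|\ge\gamma g_\epsilon(t_{k+1})/3$ for $N$ different indices $k$, then $(N-1)\gamma\le4I(\epsilon)$.*

*Proof.* Arrange the $N$ points $t_{k+1}$ from left to right. Of two neighbors, let $s$ be the one observed later. The interval between them contains a segment of length $\gamma g_\epsilon(s)/3$ ending at $s$. On this segment $g_\epsilon\le\frac43g_\epsilon(s)$, so it contributes at least $\gamma/4$ to $I(\epsilon)$. ∎

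THEOREM 5.4. *Let $\{\epsilon_n\}$ be deterministic, nonincreasing and tending to zero, with $\sum\sqrt{\epsilon_n}=\infty$. Almost surely on $\mathcal E$:*

(a) *$\Delta_n\ge n^{-7/2}(\log n)^{-11}$ for infinitely many $n$;*

(b) *if $\kappa=\inf_n\epsilon_{2n}/\epsilon_n>0$, then for all sufficiently large $n$,*
$$\epsilon_nn^{-3/2}(\log n)^{-7}\le\Delta_n\le\epsilon_nn^{-3/2}(\log n)^2.$$

*Proof.* We begin with the upper bound in (b). Here $\log(1/\epsilon_n)=O(\log n)$. Call $m$ *good* if
$$\kappa^{-2/3}\Lambda(\epsilon_{2m}/100)\,\gamma^m\le1/100.$$
By (4.13) and $\epsilon_{2m}\ge\kappa\epsilon_m$, there are arbitrarily large good $m$.

For a large good $m$, apply Lemma 5.2 with $\delta=\epsilon_{2m}/100$ successively at steps $m,\dots,2m-1$. By (5.17) its hypotheses persist, and
$$\gamma^{k'}\le\kappa^{-2/3}\gamma^k,\qquad m\le k\le k'\le2m.$$
By (5.16), Lemma 5.3 applies to these steps with $\epsilon=\epsilon_{2m}$ and $\gamma=\min_{m\le k<2m}\gamma^k$. With Lemma 5.1(a), it gives
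$$\gamma^{2m}\le\kappa^{-2/3}\,\frac{4I(\epsilon_{2m})}{m-1}\le C\,\frac{\log m}m.$$
Thus $2m$ is also good if $m$ is large enough. Iterating, we find that $\gamma^n\le C(\log n)/n$ for all large $n$. Now (5.15), with $\delta=\epsilon_nn^{-2}$, yields
$$\Delta_n\le C\epsilon_n\Big(\frac{\log n}n\Big)^{3/2}(\log\log n)^{1/2}.$$

For the lower bounds take $n=2^k$. Let $s_n$ be the leftmost record point and $h_n$ the length of the shortest subinterval. By (2.4), (2.5) and monotonicity of the thresholds, $h_n\ge c\epsilon_n^{2/3}/n$.

If $s_n\notin\{0,1\}$, condition on the observations and on $(X,Y)$ outside $(s_n-h_n,s_n+h_n)$. The only observation inside this interval is the value of $Y$ at its midpoint. By (2.6), $X(s_n)$ is conditionally normal with variance $h_n/8$. Hence
$$P\big(s_n\notin\{0,1\},\ |X(s_n)|\le k^{-2}\sqrt{h_n}\big)\le Ck^{-2}.$$
By Theorem 4.3, $\Delta_n\to0$, so on $\mathcal E$ the point $s_n$ is eventually interior. The Borel–Cantelli lemma gives $|X(s_n)|>k^{-2}\sqrt{h_n}$ for large $k$. In particular $\Delta_n>0$, and (5.14) with $\delta=\Delta_n$ gives
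$$\Delta_n\log\log(1/\Delta_n)\ge c\,\epsilon_nn^{-3/2}(\log n)^{-6}.$$
Along any sequence of powers of two on which $\log(1/\epsilon_n)=O(\log n)$, this implies
$$\Delta_n\ge\frac{c\,\epsilon_nn^{-3/2}}{(\log n)^6\log\log n}.\tag{5.18}$$
In case (b), (5.18) extends to all large $n$ because $\Delta_n$ is nonincreasing and $\kappa>0$. For (a), Cauchy condensation gives $\sum_k2^k\sqrt{\epsilon_{2^k}}=\infty$. Thus $\epsilon_n\ge n^{-2}k^{-4}$ for infinitely many $n=2^k$, and (5.18) applies to these. ∎

The choice $\epsilon_n=n^{-2}$ therefore gives the error $n^{-7/2+o(1)}$ on $\mathcal E$. By Theorems 4.3 and 5.4(a), no deterministic nonincreasing sequence gives a better exponent almost surely.

## 6. Adaptive Sequence $\epsilon_n$

Lemma 5.2 suggests prescribing $\gamma^n$ and letting it determine $\epsilon_n$. For given observations, $\gamma^n$ is a continuous, strictly decreasing function of $\epsilon_n$. It tends to zero as $\epsilon_n\to\infty$. It tends to infinity as $\epsilon_n\to0$, since a subinterval adjacent to a record point has $a=\sqrt{\epsilon_n}$. We may therefore define $\epsilon_n$ as the unique solution of
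$$\gamma^n=\frac1{\lambda_n},\qquad\lambda_n=1000\,(\log(n+1))^{1/3}.\tag{6.19}$$
This requires no further observations, and (2.1) and (2.2) are unchanged. The constant 1000 has not been optimized.

Thresholds that depend on the data were used for other models by Calvin et al. (2012, 2017). Prescribing the maximal probability of improvement is closely related to minimizing a lower confidence bound (Jones, 2001).

THEOREM 6.1. *With the thresholds (6.19), the algorithm converges for every continuous function. Moreover, there is an absolute constant $c_1>0$ such that, for almost every path of $Y$ and all sufficiently large $n$,*
$$\Delta_n\le\exp\Big(-\frac{c_1n}{(\log n)^{1/3}}\Big).$$

*Proof.* Suppose that the observation points are not dense. Since $\gamma^n\to0$, (2.5) forces $\epsilon_n\to\infty$. Then (2.4) and (2.5) give
$$|S_n|\ge\frac{T_*}4\Big(\frac{\epsilon_n}{R+\epsilon_n}\Big)^{2/3}\ge\frac{T_*}8$$
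for all large $n$, which is impossible in $[0,1]$. This proves convergence.

For the rate we may work on $\mathcal E$. Let $n$ be large, and put $\delta=e^{-n}$ and $\Lambda=\Lambda(\delta)=9(\log n)^{1/3}$. There is nothing to prove if $\Delta_n\le\delta$, so assume that $\Delta_n>\delta$.

For $n/2\le k\le n$ we have $\Lambda\gamma^k\le1/100$. By (5.15),
$$\delta<\Delta_n\le\Delta_k\le\epsilon_k/100.$$
Hence (5.16) applies and gives $|S_k|\ge g_{\Delta_n}(t_{k+1})/(3\lambda_n)$. The function $g_{\Delta_n}$ is $\Lambda$-Lipschitz, and $\Delta_n\to0$. Lemmas 5.3 and 5.1(a) now yield
$$\frac n2-1\le4\lambda_nI(\Delta_n)\le4C_0\lambda_n\log(1/\Delta_n),$$
which is the required bound. ∎

To show that this rate is optimal, consider any method that chooses $t_0,t_1,\dots$ sequentially and measurably, observing both $Y(t_i)$ and $X(t_i)$. It may use randomization independent of $Y$. Its error is again $\Delta_n=\min_{i\le n}Y(t_i)-M$. In the spirit of the lower bounds of Calvin (2007, 2011), we look for unobserved intervals at many distances from the record.

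THEOREM 6.2. *There is an absolute constant $c_2$ such that, for every such method, almost surely on $\mathcal E$ and for all sufficiently large $n$,*
$$\Delta_n\ge\exp\Big(-\frac{c_2n}{(\log n)^{1/3}}\Big).$$

*Proof.* By conditioning on the randomization, we may assume that the method is deterministic. For a constant $B$ to be chosen, set
$$J=\Big\lceil\frac{Bn}{(\log n)^{1/3}}\Big\rceil,\qquad m=\Big\lceil\frac{4(n+1)}J\Big\rceil.$$
For large $n$ we have $m\le5(\log n)^{1/3}/B$.

Let $s$ be a record point, and let $Q_0\supset\dots\supset Q_J$ be a dyadic chain containing $s$. Let $Q_j'$ be the half of $Q_{j-1}$ other than $Q_j$. The intervals $Q_1',\dots,Q_J'$ have disjoint interiors, so at most $J/4$ of these interiors contain $m$ or more observations. Each remaining $Q_j'$ contains an open interval $G_j$ of length $2^{-j}/m$ with no observation. We make all these choices by a fixed rule from the data.

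Condition on the observations and on $(X,Y)$ outside the $G_j$. By (2.6), the values of $Y$ at the midpoints of the $G_j$ are independent and normal, with variances $2^{-3j}/(192m^3)$. Denote their means by $\mu_j$. Put $K=4(2C_1+1)$, and let $F_n$ be the event that
$$\mu_j\le M_n+K2^{-3j/2}\tag{6.20}$$
for at least $J/4$ of the intervals $G_j$. This event is determined by the conditioning.

If (6.20) holds, the midpoint value falls below $M_n-2^{-3j/2}$ with conditional probability at least $\Phi(-x)$. Here $\Phi$ is the standard normal distribution function and $x^2=192(K+1)^2m^3$. Choose $B$ so that $x^2\le\frac12\log n$ for large $n$. Since $x\ge2$, we have $\Phi(-x)\ge e^{-x^2}\ge n^{-1/2}$. Any one such midpoint value forces $\Delta_n>4^{-J}$. Thus
$$P\big(F_n,\ \Delta_n\le4^{-J}\big)\le\exp\big(-J/(4\sqrt n)\big).$$
These probabilities are summable, so almost surely the event on the left occurs only finitely often.

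It remains to show that, almost surely on $\mathcal E$ and for large $n$, the inequality $\Delta_n\le4^{-J}$ implies $F_n$. By (5.14) with $\delta=4^{-J}$, it implies $|X(s)|\le2^{-J/2}$. By Lemma 5.1(c), at least $J/2$ indices $j\in\{1,\dots,J\}$ satisfy $\omega(Q_{j-1})\le2C_1$, and $G_j$ is defined for at least $J/4$ of them. For such an index, with $h=2^{1-j}$, we have on $Q_{j-1}$
$$|X|\le(2C_1+1)h^{1/2},\qquad Y\le M_n+(2C_1+1)h^{3/2}.$$
Formula (2.6) gives $\mu_j\le M_n+\frac98(2C_1+1)h^{3/2}$, and (6.20) follows.

Hence $\Delta_n>4^{-J}$ for all large $n$, and we may take $c_2=2B$. ∎

Theorems 6.1 and 6.2 show that, in the almost sure sense, derivatives can improve at most the constant in the exponent. This agrees with the experiments of Calvin and Žilinskas (2001), where the choice of thresholds mattered more than the use of derivatives.

## Appendix

We prove the three parts of Lemma 5.1.

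*Proof of* (a). Define $\psi(z)=\int_{-\infty}^z\varphi(w)\,dw$, where
$$\varphi(w)=2e^{2w^3/9}\int_w^\infty e^{-2v^3/9}\,dv=2\int_0^\infty e^{-2r(3w^2+3wr+r^2)/9}\,dr.$$
This is the classical formula for the mean explosion time of a Riccati diffusion; compare Frisch and Lloyd (1960). Since $3w^2+3wr+r^2\ge\max(3w^2,r^2)/4$, we have $\varphi(w)\le C\min(1,w^{-2})$. Thus $\psi$ and $\psi'$ take values in $[0,L]$ for some constant $L$. Differentiation gives
$$\tfrac12\psi''(z)-\tfrac13z^2\psi'(z)=-1.$$

Fix $y>0$ and put $U=y+Y$. Until $U$ reaches zero, define
$$A_t=\int_0^tU(s)^{-2/3}\,ds,\qquad z_t=X(t)U(t)^{-1/3}.$$
Then $dz=U^{-1/3}dX-\frac13z^2\,dA$. By Itô's formula,
$$N_t=\psi(z_t)-\psi(0)+A_t=\int_0^t\psi'(z_s)U(s)^{-1/3}\,dX(s)$$
is a local martingale, with $\langle N\rangle\le L^2A$ and $N\ge A-L$. For $\alpha=L^{-2}$ it follows that
$$\exp\big(\alpha N-\tfrac12\alpha^2\langle N\rangle\big)\ge\exp\big(\tfrac12\alpha A-\alpha L\big).$$
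The left side, stopped when $U$ first falls to $1/k$, is a supermartingale starting at 1. Letting $k\to\infty$ and applying Markov's inequality, we obtain, uniformly in $y$,
$$P\Big(\min_{[0,1]}U>0,\ A_1>u\Big)\le e^{\alpha L-\alpha u/2}.$$

Apply this to $y=i2^{-j}$, $1\le i\le4^j$, with $u=4j/\alpha$. The sum of these probabilities over $i$ and $j$ is finite. So almost surely, for large $j$, each such level with $\min U>0$ has $A_1\le4j/\alpha$. For large $j$, one of the levels satisfies $-M<y\le-M+2^{-j}$. For this level $0<U\le Y-M+2^{-j}$, and therefore $I(2^{-j})\le4j/\alpha$. Monotonicity of $I$ completes the proof. ∎

*Proof of* (b). We use the following estimate of Sinai (1992), refined by Isozaki and Watanabe (1994). For fixed $y>0$ and real $x$, the probability that an integrated Wiener process stays below $y+xr$ for $0\le r\le A$ is $O(A^{-1/4})$ as $A\to\infty$. By symmetry and scaling, for $\eta,\lambda>0$,
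$$P\big(\lambda^3+\lambda r+Y(r)\ge0\text{ for }0\le r\le\eta\big)\le C\eta^{-1/4}\lambda^{1/2}.\tag{A.1}$$

Fix a rational $\eta\in(0,1/6)$. Let $Q$ be a dyadic interval of length $h=2^{-j}$, $j\ge2$, whose concentric triple $[v,w]$ lies in $[2\eta,1-\eta]$. Let $D\sqrt h$ be the oscillation of $X$ on $[v,w]$. Moving a distance $h$ downhill from $s\in Q$ gives $M\le Y(s)-h|X(s)|+Dh^{3/2}$. Hence
$$s\in Q,\quad K\ge D,\quad Y(s)\le M+Kh^{3/2}\quad\Longrightarrow\quad|X(s)|\le2K\sqrt h.\tag{A.2}$$

Call $Q$ *bad* if $D^2>50\log j$ and $\min_QY\le M+Dh^{3/2}$. Put $\lambda=3D\sqrt h$. If $Q$ is bad, (A.2) shows that on $[v,w]$
$$|X|\le\lambda,\qquad Y-M\le7Dh^{3/2}\le\lambda^3.$$
Since $Y\ge M$, both of the processes
$$Y^+(r)=\int_0^r\big(X(w+s)-X(w)\big)\,ds,\qquad Y^-(r)=\int_0^r\big(X(v)-X(v-s)\big)\,ds$$
then satisfy $\lambda^3+\lambda r+Y^\pm(r)\ge0$ on $[0,\eta]$.

On $[0,\eta]$, $Y^+$ and $Y^-$ are integrated Wiener processes. They are independent of each other and of $D$, and all three depend only on the increments of $X$ on $[\eta,1]$. Given those increments, $|X(v)|\le\lambda$ has probability at most $C_\eta\lambda$, because $X(\eta)$ is independent of them and has a bounded density. Using (A.1) twice, conditionally on $D$, we obtain
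$$P(Q\text{ is bad})\le C_\eta h\,E\big[D^2;\ D^2>50\log j\big].$$
The reflection principle gives $P(D>x)\le2e^{-x^2/24}$, so $E[D^2;D>x]\le Ce^{-x^2/25}$. Thus $P(Q\text{ is bad})\le C_\eta hj^{-2}$. Summing over $Q$ and $j$, we find that almost surely there are only finitely many bad intervals for each rational $\eta$.

On $\mathcal E$, choose $\eta$ so that $Y>M$ on $[0,3\eta]\cup[1-3\eta,1]$. For small $\delta$ and $s\in[0,1]$, put
$$K=10\sqrt{\log\log(1/\delta)},\qquad y=Y(s)-M+\delta,$$
and choose $h=2^{-j}$ with $h/2<(y/K)^{2/3}\le h$. Note that $h\le2y^{2/3}$. Hence there is $y_0>0$, depending on the path but not on $\delta$, with the following property. If $y\le y_0$, a dyadic interval $Q\ni s$ of length $h$ has its triple in $[2\eta,1-\eta]$ and is not bad.

Suppose $y\le y_0$. For small $\delta$ we have $h\ge(\delta/K)^{2/3}\ge\delta$, and so $50\log j\le K^2$. Also $Y(s)\le M+Kh^{3/2}$. Since $Q$ is not bad, $D\le K$. Now (A.2) gives
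$$|g_\delta'(s)|=\tfrac23|X(s)|\,y^{-1/3}\le\tfrac23\,2^{3/2}K^{2/3}\le\Lambda(\delta).$$
If $y>y_0$, then $|g_\delta'(s)|\le y_0^{-1/3}\max|X|$, which is also at most $\Lambda(\delta)$ for small $\delta$. ∎

*Proof of* (c). Let $Q_j'$ be the half of $Q_{j-1}$ other than $Q_j$. Then $\omega(Q_{j-1})\le2^{-1/2}(\omega(Q_j)+\omega(Q_j'))$. Summing over $j$ and rearranging gives
$$\sum_{j<J}\omega(Q_j)\le3\Big(\omega(Q_J)+\sum_{j=1}^J\omega(Q_j')\Big).$$
For a fixed chain, the $J+1$ variables on the right are independent copies of $\omega([0,1])$, and $q=Ee^{\omega([0,1])}$ is finite. There are $2^J$ chains. The probability that one of them violates (c) is therefore at most $2^Jq^{J+1}e^{-C_1J/3}$, which is summable if $C_1$ is large enough. ∎

## References

Calvin, J.M. (2007), A lower bound on complexity of optimization on the Wiener space. *Theoretical Computer Science* 383: 132–139.

Calvin, J.M. (2011), A lower bound on complexity of optimization under the r-fold integrated Wiener measure. *Journal of Complexity* 27: 404–416.

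Calvin, J.M., Chen, Y. and Žilinskas, A. (2012), An adaptive univariate global optimization algorithm and its convergence rate for twice continuously differentiable functions. *Journal of Optimization Theory and Applications* 155: 628–636.

Calvin, J.M., Hefter, M. and Herzwurm, A. (2017), Adaptive approximation of the minimum of Brownian motion. *Journal of Complexity* 39: 17–37.

Calvin, J.M. and Žilinskas, A. (2001), On convergence of a P-algorithm based on a statistical model of continuously differentiable functions. *Journal of Global Optimization* 19: 229–245.

de Freitas, N., Smola, A.J. and Zoghi, M. (2012), Exponential regret bounds for Gaussian process bandits with deterministic observations. In *Proceedings of the 29th International Conference on Machine Learning*.

Frisch, H.L. and Lloyd, S.P. (1960), Electron levels in a one-dimensional random lattice. *Physical Review* 120: 1175–1189.

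Grill, J.-B., Valko, M. and Munos, R. (2018), Optimistic optimization of a Brownian. In *Advances in Neural Information Processing Systems* 31: 3005–3014.

Hansen, P., Jaumard, B. and Lu, S.-H. (1991), On the number of iterations of Piyavskii's global optimization algorithm. *Mathematics of Operations Research* 16: 334–350.

Isozaki, Y. and Watanabe, S. (1994), An asymptotic formula for the Kolmogorov diffusion and a refinement of Sinai's estimates for the integral of Brownian motion. *Proceedings of the Japan Academy, Series A* 70: 271–276.

Jones, D.R. (2001), A taxonomy of global optimization methods based on response surfaces. *Journal of Global Optimization* 21: 345–383.

Kushner, H. (1964), A new method of locating the maximum point of an arbitrary multipeak curve in the presence of noise. *Journal of Basic Engineering* 86: 97–106.

Munos, R. (2011), Optimistic optimization of a deterministic function without the knowledge of its smoothness. In *Advances in Neural Information Processing Systems* 24.

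Sinai, Ya.G. (1992), Distribution of some functionals of the integral of a random walk. *Theoretical and Mathematical Physics* 90: 219–241.

Traub, J.F., Wasilkowski, G.W. and Woźniakowski, H. (1988), *Information-Based Complexity*. Academic Press, New York.

Žilinskas, A. (1985), Axiomatic characterization of a global optimization algorithm and investigation of its search strategy. *Operations Research Letters* 4: 35–39.
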